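\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Con}{\textsc{ConRMC}}
\newcommand{\Min}{\textsc{MinRMC}}
\newcommand{\Loc}{\textsc{MinLRMC}}

\title{How Many Rows Determine the Radius of an Incomplete Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a matrix with at most $k$ missing entries per row has no completion of Hamming radius at most $d$. How many of its rows are needed to show this? We prove that
$N(d,k)=\sum_{i=0}^{d+1}\binom{d+k+1}{i}$
rows suffice, for every alphabet and every number of columns. In fact, $N(d,k)$ is exactly the maximum length of a sequence of rows in which each row excludes a center that the earlier rows allow. This extends theorems of Alon, Jin, and Sudakov and of Gao and Zhao on complete matrices. The largest minimal No-instance has exactly $2k+4$ rows for $d=1$. For $d\ge 2$, it has $N(d,k)$ rows up to a factor polynomial in $d$, and this factor tends to one if one parameter is fixed and the other grows.

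We obtain a deterministic problem kernel with $N(d,k)$ rows for \textsc{Closest String with Wildcards}. For fixed $d\ge2$, we compress the problem to $O(k^{d+1}\log k)$ bits, and the exponent is optimal unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Finally, we solve the local radius problem of Koana, Froese, and Niedermeier in linear time for fixed $d$ and $k$.
\end{abstract}

\section{Introduction}

A basic way to test whether incomplete data records form a single cluster is to search for a vector that is close to all of them on their known entries. Koana, Froese, and Niedermeier~\cite{KFN} studied this task in the following form, where $*$ marks a missing entry and $\delta$ counts the positions in which two vectors have different known entries.

\begin{center}
\begin{minipage}{0.94\textwidth}
\textsc{Constraint Radius Matrix Completion} (\Con)\smallskip\\
\begin{tabularx}{\textwidth}{@{}l@{\hspace{4pt}}X}
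\textbf{Input:} & A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ and integer bounds $d_1,\dots,d_n\ge0$.\\
\textbf{Question:} & Does $\bS$ have a \emph{center}, that is, some $v\in\Sigma^\ell$ with $\delta(v,\bS[i])\le d_i$ for all $i$?
\end{tabularx}
\end{minipage}
\end{center}

If all bounds equal $d$, then this is \textsc{Minimum Radius Matrix Completion} (\Min), or \textsc{Closest String with Wildcards}. Its local variant \Loc{} asks for a center that is a completion of one of the rows. We speak of a \emph{$(d,k)$-instance} if all bounds are at most $d$ and no row has more than $k$ missing entries.

All three problems are fixed-parameter tractable with respect to $d+k$~\cite{KFN}. We ask how many rows of a $(d,k)$-instance can matter. Call a No-instance of \Con{} \emph{minimal} if deleting any row turns it into a Yes-instance (see Figure~\ref{fig:example}). The \emph{Helly number} $h(d,k)$ is the maximum number of rows of a $(d,k)$-instance that is a minimal No-instance.

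The question also has a sequential version. \emph{Row generation} starts with no rows. In each round it takes any center of the rows collected so far and adds any row from which this center is too far. How many rows can be added?

\begin{figure}[t]
\[
\bS=\begin{bmatrix}0&1&*\\ *&0&1\\ 0&*&0\\ 1&0&*\\ *&1&0\\ 1&*&1\end{bmatrix}
\qquad\qquad
\begin{matrix}v_1=100\\ v_2=110\\ v_3=111\\ v_4=011\\ v_5=001\\ v_6=000\end{matrix}
\]
\caption{A minimal No-instance with $d=k=1$. The vector $v_i$ is within distance one of all rows except the $i$-th. By Theorem~\ref{thm:one}, neither more columns nor more symbols allow a seventh row.}
\label{fig:example}
\end{figure}

\paragraph*{Related work.}
Hermelin and Rozenberg~\cite{HR} began the parameterized study of \Min{} and proved NP-hardness for $d=2$. Koana et al.~\cite{KFN} solved \Con{} in linear time for $d=1$ and in $O^*((d+1)^{d+k})$ time in general. They solved \Loc{} in $O(n^2\ell+n^2k^{k+1})$ time. Eiben et al.~\cite{EGKOS} gave kernels of superexponential size for versions with several centers, using a different measure of the missing data.

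For complete matrices our questions are settled. Alon, Jin, and Sudakov~\cite{AJS} proved $h(d,0)=2^{d+1}$ and asked about the sequential (``skew'') version. Gao and Zhao~\cite{GZ} showed that its answer is also $2^{d+1}$.

We know of no work on these questions for incomplete matrices, but two upper bounds can be read off from the literature. The reduction with dummy characters of Koana et al.\ turns a $(d,k)$-instance into a complete matrix with bounds at most $d+k$. Combined with~\cite{AJS}, it gives $h(d,k)\le 2^{d+k+1}$. F\"uredi's set-pair inequality~\cite{Fur}, applied as in~\cite[Proposition~1.4]{AJS}, gives $h(d,k)\le\binom{2d+k+2}{d+1}$. Both can be exponentially far from the truth at the same time. For $k=2d$ they are about $8^d$ and $9.48^d$, while we show that $h(d,2d)$ is $6.75^d$ up to polynomial factors.

In a binary matrix with exactly $d+k+1$ columns, a row with $k$ missing entries and bound $d$ is a clause of width $d+1$. Minimally unsatisfiable formulas on $m$ variables have $O(m)$ clauses for width two~\cite{AK,Lee}, and Lee~\cite{Lee} constructed such formulas with $\Omega(m^r)$ clauses for every width $r\ge3$. Meshulam~\cite{Mes} and Ellis~\cite{Ell} studied the closely related irredundant families of subcubes.

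\paragraph*{Our contributions.}
Table~\ref{tab:results} lists our results. Most are expressed in terms of
\[
N(d,k):=\sum_{i=0}^{d+1}\binom{d+k+1}{i}.
\]
Our main theorem says that the maximum number of rows added by row generation is exactly $N(d,k)$. The maximum is already attained by binary matrices with $d+k+1$ columns.

The Helly number changes its behavior between $d=1$ and $d=2$, which is also where the problem becomes NP-hard. We have $h(1,k)=2k+4$, although $N(1,k)$ is quadratic in $k$. For $d\ge2$, we show that $h(d,k)$ is close to $N(d,k)$ for all values of the parameters.

Our proof of the upper bound is constructive. It yields a kernel that is polynomial in $k$ for every fixed radius, over arbitrary alphabets, and from this kernel we derive a compression with optimal exponent. The bound on row generation also removes the quadratic dependence on $n$ from the running time for \Loc.

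\begin{table}[t]
\caption{Earlier and new bounds, with $N=N(d,k)$. Entries marked $\dagger$ are direct consequences of the cited work. The new bounds hold for every alphabet with at least two symbols.}
\label{tab:results}
\smallskip\small\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & Before & Here & Theorem\\
\midrule
Row generation & $2^{d+1}$ for $k=0$ \cite{GZ} & exactly $N$ & \ref{thm:chain}\\
$h(1,k)$ & $O(k^2)$ \cite{Fur}$^\dagger$ & exactly $2k+4$ & \ref{thm:one}\\
$h(d,k)$, all $d\ge2$ & $2^{d+1}$ for $k=0$ \cite{AJS} & between $N/d^{O(1)}$ and $N$ & \ref{thm:two}\\
\quad fixed $k$ & $\Theta(2^d)$ \cite{AJS,KFN}$^\dagger$ & $(1-o(1))\,2^{d+k+1}$ & \ref{thm:two}\\
\quad fixed $d\ge2$ & $\Theta(k^{d+1})$ \cite{Fur,Lee}$^\dagger$ & $(1+o(1))\,k^{d+1}/(d+1)!$ & \ref{thm:two}\\
Kernel & exponential in $k$ \cite{KFN}$^\dagger$ & $N$ rows, $dN$ columns & \ref{thm:kernel}\\
Compression, fixed $d\ge 2$ & exponential in $k$ \cite{KFN}$^\dagger$ & $O(k^{d+1}\log k)$ bits & \ref{thm:bits}\\
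\Loc & $O(n^2\ell+n^2k^{k+1})$ \cite{KFN} & $O(Nn(\ell+k(d+1)^k))$ & \ref{thm:local}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We follow the notation of~\cite{KFN}. Thus $[n]=\{1,\dots,n\}$, the $i$-th row of $\bS$ is $\bS[i]$, and its $j$-th entry is $\bS[i,j]$. For $s,s'\in(\Sigma\cup\{*\})^\ell$, the set $P_*(s)$ consists of the positions where $s$ is missing, and $Q(s,s')$ consists of the positions where both vectors are known and differ. So $\delta(s,s')=|Q(s,s')|$. The vector $s\oplus s'$ equals $s'$ on $P_*(s)$ and equals $s$ elsewhere. The alphabet is part of the input.

A row always comes with its bound. A vector $v\in\Sigma^\ell$ \emph{satisfies} a row $s$ with bound $e$ if $\delta(v,s)\le e$, and \emph{violates} it otherwise. A \emph{$(d,k)$-row} has bound at most $d$ and at most $k$ missing entries. Throughout, we abbreviate
\[
m:=d+k+1\qquad\text{and}\qquad N:=N(d,k).
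\]

A column is \emph{dirty} if it contains two different symbols of $\Sigma$. We use two facts from~\cite{KFN} about \Con{} instances with $n$ rows, $\ell$ columns, and bounds at most $d$.
\begin{itemize}
\item[(F1)] A search tree finds a center, or shows that there is none, in $O((d+1)^\ell\, n\ell)$ time.
\item[(F2)] A Yes-instance has at most $nd$ dirty columns.
\end{itemize}

\paragraph*{Parameterized complexity.}
A \emph{compression} is a polynomial-time many-one reduction to an arbitrary problem whose output size is bounded by a function of the parameter. It is a \emph{kernel} if the target is the problem itself. The $O^*$-notation hides factors polynomial in the input size. All our algorithms are deterministic.

\section{Tight bound for row generation}

We first turn every row into one homogeneous linear equation in $N$ unknowns. The proof belongs to the exterior algebra method of Lov\'asz~\cite{Lov}. It uses square-zero linear forms in characteristic two, as in Koutis~\cite{Kou}, and Vandermonde vectors, as in Brand et al.~\cite{BDH}.

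For complete rows, G\"o\"os et al.~\cite{GHIS} gave a representation of this kind in dimension $4^{d+1}$ over the reals. To our recollection, the proof of Gao and Zhao~\cite{GZ} already works in characteristic two, and we claim no novelty for the case $k=0$. The new point is the treatment of missing entries. Each of them contributes a factor that absorbs the symbol of the center and also raises the degree. This reduces the dimension from $2^m$ to $N$.

\begin{lemma}\label{lem:linear}
Fix $\Sigma$, $\ell$, $d$, and $k$. There are a field $\KK$, a vector $\alpha(s)\in\KK^N$ for every $(d,k)$-row $s$ of length $\ell$, and a vector $\beta(v)\in\KK^N$ for every $v\in\Sigma^\ell$, such that
\[
v\text{ satisfies }s\iff\langle\alpha(s),\beta(v)\rangle=0.
\]
Moreover, $\KK=\FF(X)$ for a finite field $\FF$, the entries of $\alpha(s)$ lie in $\FF[X]$, and all their coefficients can be listed in time polynomial in $N+\ell+|\Sigma|$.
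\end{lemma}

\begin{proof}
Let $L=\ell+d+k$. Let $\FF$ be the smallest field of characteristic two with at least $\max\{L,|\Sigma|\}$ elements. We regard $\Sigma$ as a subset of $\FF$ and choose distinct $\tau_1,\dots,\tau_L\in\FF$.

We first pad all vectors to length $L$. To a row with $\kappa$ missing entries and bound $e$ we append $*^{k-\kappa}0^{\kappa}1^{d-e}0^{e}$, and to $v$ we append $0^{d+k}$. This increases the distance by $d-e$. Hence we may assume that $s$ has exactly $k$ missing entries and bound exactly $d$.

Consider the commutative algebra
\[
A=\KK[z_1,\dots,z_m]/(z_1^2,\dots,z_m^2),
\]
which has the basis $z_T=\prod_{p\in T}z_p$ for $T\subseteq[m]$. For $j\in[L]$ and $J\subseteq[L]$, put
\[
\lambda_j=X^j\sum_{p=1}^m\tau_j^{\,p-1}z_p,\qquad \lambda_J=\prod_{j\in J}\lambda_j,\qquad w(J)=\sum_{j\in J}j.
\]
Since the characteristic is two, we have $\lambda_j^2=0$. Consequently, for all $\sigma,\sigma'\in\FF$,
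\begin{equation}\label{eq:rules}
(1+\sigma\lambda_j)(1+\sigma'\lambda_j)=1+(\sigma+\sigma')\lambda_j
\qquad\text{and}\qquad
\lambda_j(1+\sigma\lambda_j)=\lambda_j.
\end{equation}
Permanents equal determinants in characteristic two. So for $|J|=m$ we have $\lambda_J=X^{w(J)}V_J\,z_{[m]}$, where $V_J\in\FF\setminus\{0\}$ is the Vandermonde determinant of $(\tau_j)_{j\in J}$.

Let $W=P_*(s)$ and define
\[
a(s)=\lambda_W\prod_{j\in[L]\setminus W}(1+s[j]\lambda_j),\qquad
b(v)=\prod_{j\in[L]}(1+v[j]\lambda_j).
\]
For $j\notin W$, we have $s[j]+v[j]=0$ exactly when $s[j]=v[j]$. Therefore \eqref{eq:rules} gives
\[
a(s)\,b(v)=\lambda_W\prod_{j\in Q(s,v)}\bigl(1+(s[j]+v[j])\lambda_j\bigr).
\]
As $m-|W|=d+1$, the coefficient of $z_{[m]}$ in this product is
\begin{equation}\label{eq:top}
\sum_{\substack{D\subseteq Q(s,v)\\ |D|=d+1}}X^{w(W\cup D)}\,V_{W\cup D}\prod_{j\in D}(s[j]+v[j]).
\end{equation}
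If $\delta(s,v)\le d$, then the sum is empty. Otherwise, all its terms are nonzero monomials in $X$. Exactly one of them has minimum degree, namely the one in which $D$ consists of the $d+1$ smallest elements of $Q(s,v)$. Thus \eqref{eq:top} vanishes if and only if $v$ satisfies $s$.

Because of the factor $\lambda_W$, only monomials $z_T$ with $|T|\ge k$ occur in $a(s)$. There are $\sum_{i\ge k}\binom mi=N$ such sets $T$. For each of them, let $\alpha(s)_T$ be the coefficient of $z_T$ in $a(s)$, and let $\beta(v)_T$ be the coefficient of $z_{[m]\setminus T}$ in $b(v)$. Then $\langle\alpha(s),\beta(v)\rangle$ equals \eqref{eq:top}.

It remains to compute $a(s)$. Each of the $\binom mk\le N$ coefficients of $\lambda_W$ is $X^{w(W)}$ times a $k\times k$ determinant over $\FF$. Starting from $\lambda_W$, we multiply by the other factors one at a time. Every intermediate result has at most $N$ coefficients, each a polynomial of degree at most $mL$. Since $m\le N$, the time bound follows.
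\end{proof}

A \emph{chain} is a sequence of rows $s_1,\dots,s_n$ such that, for every $i$, some vector $v_i$ satisfies $s_1,\dots,s_{i-1}$ and violates $s_i$. Chains are precisely the sequences that row generation can produce.

\begin{theorem}\label{thm:chain}
Every chain of $(d,k)$-rows has length at most $N(d,k)$. If $|\Sigma|\ge2$ and $\ell\ge d+k+1$, then there is a chain of this length in which all bounds equal $d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linear}, the vector $\beta(v_i)$ is orthogonal to $\alpha(s_1),\dots,\alpha(s_{i-1})$ and not to $\alpha(s_i)$. Hence the vectors $\alpha(s_i)$ are linearly independent, and $n\le N$.

For the construction, we may assume that $0,1\in\Sigma$ and that $\ell=m$, since further columns can be filled with zeros. For every $B\subseteq[m]$ with $|B|\le d+1$, choose $B'$ with $B\subseteq B'\subseteq[m]$ and $|B'|=d+1$. Let $s_B$ be $0$ on $B$, be $1$ on $B'\setminus B$, and be missing in the other $k$ positions. The characteristic vector $v_C$ of a set $C$ violates $s_B$ if and only if $C\cap B'=B$. In particular, $v_B$ violates $s_B$. Now list the $N$ sets by non-increasing size. If $B$ precedes $C$, then $B\not\subseteq C$, and so $v_C$ satisfies $s_B$.
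\end{proof}

The rows of a minimal No-instance form a chain, because we can take for $v_i$ a center of all rows other than $s_i$.

\begin{corollary}\label{cor:helly}
$h(d,k)\le N(d,k)$.
\end{corollary}

\section{Helly number for radius $d=1$}

An instance with $d=0$ is a No-instance exactly if two of its rows disagree in some column. Thus $h(0,k)=2$. In this section we determine $h(1,k)$.

All our lower bounds come from Boolean formulas. Consider a clause on $d+1$ distinct variables among $x_1,\dots,x_m$. We identify it with the row of bound $d$ whose $j$-th entry is $1$ if the clause contains $x_j$, is $0$ if it contains $\neg x_j$, and is missing otherwise. This row has $k$ missing entries, and a binary vector satisfies the row if and only if it satisfies the clause. Additional symbols do not help a center, as they can be replaced by $0$.

\begin{lemma}\label{lem:cnf}
Let $\phi$ be an unsatisfiable CNF formula with at most $m$ variables and at most $d+1$ literals per clause. Let $P$ be a set of assignments such that no clause is violated by two members of $P$. Then $h(d,k)\ge|P|$, and this is witnessed by a binary \Min{} instance.
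\end{lemma}

\begin{proof}
Delete tautological clauses, add unused variables until there are $m$, and extend the members of $P$ arbitrarily. As long as some clause $C$ has fewer than $d+1$ variables, replace it by $C\vee x$ and $C\vee\neg x$ for a variable $x$ not in $C$. Both hypotheses are preserved. The clauses now form a No-instance, from which we extract a minimal one. Every member of $P$ violates one of its rows, and different members violate different rows.
\end{proof}

For the upper bound, we adapt the unit propagation argument for 2-SAT~\cite{EIS} so that it counts rows.

\begin{lemma}\label{lem:propagate}
Consider a No-instance with bounds in $\{0,1\}$ whose rows of bound $1$ have a common center. Let $i_0$ be a row of bound $0$. Then there is a set $I\ni i_0$ of rows without a center such that $|I|\le|J|+2$, where $J$ is the set of columns in $P_*(\bS[i_0])$ in which some row of $I$ has a known entry.
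\end{lemma}

\begin{proof}
We maintain a set $I$ and an incomplete vector $p$ such that every center of the rows in $I$ is a completion of $p$. Initially, $I=\{i_0\}$ and $p=\bS[i_0]$. We repeatedly use the first of the following rules that applies.
\begin{enumerate}
\item If $\delta(p,\bS[i])>d_i$ for some row $i$, then add $i$ to $I$ and stop.
\item If $\delta(p,\bS[i])=d_i$ for some row $i$ with a known entry in $P_*(p)$, then add $i$ to $I$ and replace $p$ by $p\oplus\bS[i]$.
\end{enumerate}
The second rule preserves the invariant, since row $i$ allows no further mismatch. Each of its applications fills a new column of the final set $J$. So if we stop by the first rule, then $I$ is as required.

Suppose instead that at some point neither rule applies. Let $u$ be a center of the rows of bound $1$. A row with $\delta(p,\bS[i])=d_i$ has no known entry in $P_*(p)$, so $p\oplus u$ satisfies it. Every other row has $d_i=1$ and $\delta(p,\bS[i])=0$, so $\delta(p\oplus u,\bS[i])\le\delta(u,\bS[i])\le1$. Hence $p\oplus u$ is a center of the whole instance, a contradiction.
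\end{proof}

\begin{theorem}\label{thm:one}
$h(1,k)=2k+4$ for all $k\ge0$.
\end{theorem}

\begin{proof}
$(\ge)$ Here $m=k+2$. Let $l_1,\dots,l_{2m}$ be the literals $x_1,\dots,x_m,\neg x_1,\dots,\neg x_m$, indexed modulo $2m$. The standard cycle of implications $l_i\to l_{i+1}$ is unsatisfiable. The assignment that makes $l_{i+1},\dots,l_{i+m}$ false violates only the $i$-th implication. Lemma~\ref{lem:cnf} gives $h(1,k)\ge2m$.

$(\le)$ Let $\bS$ be a minimal No-instance with $n$ rows. If some row has bound $0$, then the rows of bound $1$ have a center by minimality, and Lemma~\ref{lem:propagate} gives $n\le k+2$. So assume that all bounds are $1$.

A No-instance has a dirty column $j$. Fix a symbol $\sigma$ that occurs in it. Let $R$ be the set of rows with entry $\sigma$ in column $j$, and let $R'$ be the set of rows with another known entry there. Both sets are nonempty. We derive two instances from $\bS$:
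\begin{itemize}
\item In $\bS_1$, the rows in $R$ get bound $0$ and their entry in column $j$ becomes missing.
\item In $\bS_2$, the rows in $R'$ get bound $0$ and column $j$ is deleted.
\end{itemize}
A center of $\bS_1$ is a center of $\bS$. A center of $\bS_2$ becomes one when we insert $\sigma$ at position $j$. Thus both are No-instances. In both, the rows of bound $1$ have a center by the minimality of $\bS$.

Apply Lemma~\ref{lem:propagate} to $\bS_1$ and a row of $R$, which has at most $k+1$ missing entries, one of them in column $j$. We get a set $I_1$ with $|I_1|\le k+3$. If $I_1\cap R'=\emptyset$, then no row of $I_1$ has a known entry in column $j$ of $\bS_1$, and so $|I_1|\le k+2$. Next, apply the lemma to $\bS_2$ and a row of $R'$, chosen from $I_1$ if possible. We get a set $I_2$ that contains this row and has size at most $k+2$. In either case, $|I_1\cup I_2|\le2k+4$.

Suppose that $v$ satisfies the rows $I_1\cup I_2$ of $\bS$. If $v[j]\ne\sigma$, then $v$ satisfies the rows $I_1$ of $\bS_1$. If $v[j]=\sigma$, then $v$ without position $j$ satisfies the rows $I_2$ of $\bS_2$. Both are impossible, so minimality gives $n=|I_1\cup I_2|\le2k+4$.
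\end{proof}

\section{Helly number for radius $d\ge2$}

From radius two on, Corollary~\ref{cor:helly} is nearly tight. The construction for part~(b) below sharpens the $\Omega(m^{d+1})$ bound of Lee~\cite{Lee} to the optimal leading constant.

\begin{theorem}\label{thm:two}
Let $d\ge2$ and $k\ge0$.
\begin{enumerate}
\item[(a)] If $k$ is fixed and $d\to\infty$, then $h(d,k)=(1-o(1))\,2^{d+k+1}$.
\item[(b)] If $d$ is fixed and $k\to\infty$, then $h(d,k)=(1+o(1))\,k^{d+1}/(d+1)!$.
\item[(c)] There is an absolute constant $c$ such that $N(d,k)/d^{\,c}\le h(d,k)\le N(d,k)$.
\end{enumerate}
In both (a) and (b), the ratio $h(d,k)/N(d,k)$ tends to one.
\end{theorem}

\begin{proof}
Write $r=d+1$, so that $m=r+k$. We have $N\le2^m$, and $N=(1+o(1))k^r/r!$ for fixed $r$. By Corollary~\ref{cor:helly}, it remains to prove the lower bounds.

The assignments violating a clause on $r$ variables form a $k$-dimensional subcube of $\{0,1\}^m$, and every such subcube arises in this way. So Lemma~\ref{lem:cnf} gives $h(d,k)\ge|P|$ for every $P\subseteq\{0,1\}^m$ with the following property:
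\begin{equation}\label{eq:cover}
\text{every point lies in a $k$-dimensional subcube containing at most one point of $P$.}
\end{equation}

\emph{(a)} For $k=0$, take $P=\{0,1\}^m$. For $k\ge1$, let $q$ be the largest number of the form $2^i-1$ with $q\le m/k$. Then $q+1>m/(2k)$. Fix $k$ disjoint blocks of $q$ coordinates. Let $C$ be the set of points whose restriction to each block lies in the Hamming code of length $q$. This code has density $1/(q+1)$, and every word of length $q$ is within distance one of it. Hence every point is within distance $k$ of $C$, and the set $P$ of points at distance exactly $k$ has size
\[
\Bigl(1-\frac1{q+1}\Bigr)^k2^m\ge\Bigl(1-\frac{2k^2}{m}\Bigr)2^m.
\]
Every point lies in a $k$-dimensional subcube that contains some $y\in C$. In this subcube, only the vertex opposite to $y$ can belong to $P$. So \eqref{eq:cover} holds.

\emph{(b)} Let $g=\lfloor\sqrt m\rfloor-2r$. We use \emph{main variables} $x_{ab}$ for $a,b\in[g]$. For every set $D$ of $r$ main variables, we include the clause
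\[
C_D=\bigvee_{x\in D}\neg x.
\]
To force $r$ main variables to be true, we add variables $y^i_a$ and $z^i_b$ for $i\in[r]$ and $a,b\in[g]$, and variables $e^{ij}$ for $1\le i<j\le r$. For all values of the indices, we add the clauses
\begin{gather*}
y^i_1\vee\dots\vee y^i_g,\qquad z^i_1\vee\dots\vee z^i_g,\qquad (y^i_a\wedge z^i_b)\to x_{ab},\\
(y^i_a\wedge y^j_a)\to e^{ij},\qquad (z^i_b\wedge z^j_b)\to\neg e^{ij}.
\end{gather*}
Each of the $2r$ long clauses is split in the usual way into clauses of width at most $3\le r$, using at most $g$ new variables. Altogether there are at most $g^2+4rg+r^2\le m$ variables.

If the added clauses hold, then for every $i$ there is a pair $(a_i,b_i)$ such that $y^i_{a_i}$, $z^i_{b_i}$, and hence $x_{a_ib_i}$ are true. The clauses with $e^{ij}$ make these $r$ pairs distinct. So some $C_D$ is violated, and the formula is unsatisfiable.

Conversely, let $D=\{x_{a_1b_1},\dots,x_{a_rb_r}\}$. Among the $x$-, $y$-, and $z$-variables, make exactly $x_{a_ib_i}$, $y^i_{a_i}$, and $z^i_{b_i}$ true for $i\in[r]$. Make $e^{ij}$ true if and only if $a_i=a_j$, and set the splitting variables so that the split clauses hold. This assignment violates only $C_D$. Lemma~\ref{lem:cnf} yields $h(d,k)\ge\binom{g^2}{r}=(1-o(1))k^r/r!$.

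\emph{(c)} First let $k\le r$. Let $P$ be the set of points of weight $\mu=\lfloor m/2\rfloor$, and note that $k\le\mu\le m-k$. A point of weight $w\le\mu$ lies in a $k$-dimensional subcube whose unique heaviest vertex has weight $\max\{w,k\}\le\mu$. A point of weight $w>\mu$ lies in one whose unique lightest vertex has weight $\min\{w,m-k\}\ge\mu$. So \eqref{eq:cover} holds, and
\[
h(d,k)\ge\binom m\mu\ge\frac{2^m}{m+1}\ge\frac{N}{2r+1}.
\]

Now let $k>r$ and $b=\lceil\log_2(r+1)\rceil$. Only finitely many $r$ satisfy $r<12b$. For these, part~(b) shows that $h(d,k)/N$ is bounded below by a positive constant. So assume that $r\ge12b$.

Take $m'=m-\lfloor3mb/r\rfloor$ main variables, again with all clauses $C_D$. Partition them into $T\le2m/r+1\le3m/r$ groups of at most $r-2b$ variables each. Let $w_i$ be the number of true variables in group $i$. We add counters $\gamma_1,\dots,\gamma_T$ of $b$ bits each, so there are at most $m$ variables in total. With $\gamma_0=0$, we require
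\[
\gamma_i=\min\{r,\ \gamma_{i-1}+w_i\}\quad\text{for all }i\in[T],\qquad\text{and}\qquad\gamma_T=r.
\]
Each requirement involves at most $r$ variables and is therefore a conjunction of clauses of width at most $r$. Together they force $r$ main variables to be true, so the formula is unsatisfiable. If exactly the main variables in $D$ are true and the counters are correct, then only $C_D$ is violated. By Lemma~\ref{lem:cnf} and $r<m/2$,
\[
h(d,k)\ge\binom{m'}{r}=\binom mr\prod_{i=0}^{r-1}\Bigl(1-\frac{m-m'}{m-i}\Bigr)\ge\binom mr\Bigl(1-\frac{6b}{r}\Bigr)^{r}\ge\binom mr4^{-6b}.
\]
The last step uses $1-x\ge4^{-x}$ for $0\le x\le1/2$. Finally, $\binom mr\ge N/(r+1)$ and $4^{6b}\le(2r+2)^{12}$. Since $d\ge2$, the loss in every case is at most a fixed power of $d$.
\end{proof}

\section{Data reduction for parameter $d+k$}

Once rows are linear equations, we can discard all but a basis. This step is familiar from representative sets~\cite{KW} and from the sparsification of constraint satisfaction problems~\cite{JP}. The degree of the polynomial running time below does not depend on $d$ or $k$.

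\begin{theorem}\label{thm:kernel}
Given a $(d,k)$-instance, one can select in polynomial time at most $N(d,k)$ rows that have the same centers as the whole instance. Moreover, one can in polynomial time either decide the instance or reduce it to an equivalent $(d,k)$-instance with at most $N(d,k)$ rows, $d\cdot N(d,k)$ columns, and $N(d,k)$ symbols. Instances of \Min{} remain instances of \Min.
\end{theorem}

\begin{proof}
Rows with bound at least $\ell$ can be deleted, so we may assume that $d,k\le\ell$. If $n\le N$, then we select all rows. Otherwise $N<n$, and Lemma~\ref{lem:linear} computes all vectors $\alpha(\bS[i])$ in polynomial time.

We greedily select rows whose vectors form a basis of the span of these vectors. The required ranks over $\FF(X)$ can be computed in polynomial time. Indeed, all minors have degree at most $NmL$, where $L=\ell+d+k$. So it suffices to take the maximum rank over $NmL+1$ values of $X$ from an extension field. A vector $\beta(v)$ is orthogonal to the basis if and only if it is orthogonal to all $\alpha(\bS[i])$. Hence the centers are unchanged.

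Next, we delete all columns that are not dirty, since a center can match all known entries in such a column. If more than $dN$ columns remain, then we answer No by (F2). Finally, a center never needs a symbol that is absent from the respective column. So we can rename the symbols separately in each column and keep at most $N$ symbols overall.
\end{proof}

No row of a minimal No-instance can be deleted. By Theorem~\ref{thm:two}, the number of rows in Theorem~\ref{thm:kernel} is thus asymptotically optimal among all methods that select rows, including the leading constant, for fixed $d\ge2$ and for fixed $k$.

The selection extends to several centers and to outliers. Call a row an \emph{outlier} for $v_1,\dots,v_c$ if all these vectors violate it.

\begin{corollary}\label{cor:outliers}
Given a $(d,k)$-instance and integers $c\ge1$ and $t\ge0$, one can select in polynomial time at most $(t+1)N(d,k)^c$ rows such that any $c$ vectors with at most $t$ outliers among the selected rows have no outlier among the other rows.
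\end{corollary}

\begin{proof}
We may assume that $n>(t+1)N^c$. A row $s$ is an outlier if and only if $\alpha(s)^{\otimes c}$ is not orthogonal to $\beta(v_1)\otimes\dots\otimes\beta(v_c)$. We repeat the following $t+1$ times: among the rows not yet selected, select a set whose tensors $\alpha(s)^{\otimes c}$ form a basis of the span of the tensors of these rows. The tensor of a row that is never selected lies in the span of each basis. If this row is an outlier, then each of the $t+1$ disjoint sets contains an outlier.
\end{proof}

For fixed $d$, the kernel has $O(k^{d+1})$ rows, but each row may need $\Omega(k)$ bits to specify its missing positions. A different encoding saves this factor.

\begin{theorem}\label{thm:bits}
Fix $d\ge2$. On $(d,k)$-instances, \Con{} has a compression to $O(k^{d+1}\log k)$ bits. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is no compression to $O(k^{d+1-\varepsilon})$ bits for any $\varepsilon>0$, even for binary \Min.
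\end{theorem}

\begin{proof}
Dell and van Melkebeek~\cite{DvM} proved that, for $r\ge3$ and $\varepsilon>0$, $r$-SAT with $m$ variables has no compression to $O(m^{r-\varepsilon})$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Padding clauses and turning them into rows as in Lemma~\ref{lem:cnf} gives the lower bound.

For the upper bound, we first apply Theorem~\ref{thm:kernel}. Afterwards, a column index or a symbol takes $O(\log k)$ bits. Rename the symbols in each column so that all known entries of $\bS[1]$ are $0$. Let
\[
K=P_*(\bS[1]),\qquad Q_i=Q(\bS[1],\bS[i]),\qquad Z_i=Q_i\cup P_*(\bS[i]).
\]
If $|Q_i|>2d$ for some $i$, then we answer No. So assume that $|Z_i|\le k+2d$ for all $i$.

Every center has some number $t\le d$ of nonzero entries outside $K$. For each $t$, we describe such a vector $v$ by variables $y_j=v[j]$ for $j\in K$, by the distinct positions $p_1,\dots,p_t$ of these entries, and by the pairs $q_a=(p_a,v[p_a])$ for $a\in[t]$. Call an assignment to these variables \emph{proper} if it arises in this way. The mismatches between $v$ and $\bS[i]$ fall into three disjoint classes:
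\begin{itemize}
\item the columns $j\in K\setminus P_*(\bS[i])$ with $y_j\ne\bS[i,j]$;
\item the columns $j\in Q_i$ with $q_a\ne(j,\bS[i,j])$ for all $a\in[t]$;
\item the columns $p_a$ with $p_a\notin Z_i$.
\end{itemize}
Thus $v$ satisfies row $i$ if and only if the clause
\begin{equation}\label{eq:clause}
\bigvee_{j\in J}\bigl(y_j=\bS[i,j]\bigr)\ \vee\bigvee_{j\in R,\ a\in[t]}\bigl(q_a=(j,\bS[i,j])\bigr)\ \vee\bigvee_{a\in U,\ j\in Z_i}\bigl(p_a=j\bigr)
\end{equation}
holds for all $J\subseteq K\setminus P_*(\bS[i])$, $R\subseteq Q_i$, and $U\subseteq[t]$ with $|J|+|R|+|U|=d_i+1$.

For $J\subseteq K$ and $U\subseteq[t]$ with $|J|+|U|\le d+1$, let $\phi_{t,J,U}$ be the conjunction of all clauses \eqref{eq:clause} with these $t$, $J$, and $U$, over all $i$ and $R$. This formula involves at most $2d+1$ variables. Each of its clauses has at most one equation for each $y_j$, at most $d+1$ for each $q_a$, and at most $k+2d$ for each $p_a$ with $a\in U$.

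We convert $\phi_{t,J,U}$ into disjunctive normal form with a search tree. Its nodes are partial assignments, and the root is empty. If a node makes an equation of every clause true, then we output it as a term. Otherwise, we take the first clause for which this fails and create one child for each of its equations on a still unassigned variable. Every term implies the formula. Conversely, every satisfying assignment can be followed from the root to a term that it extends.

A node is determined by the order in which its variables were assigned and, for each of them, by the index of the chosen equation among those for that variable in the branching clause. Hence the tree has $O(k^{|U|})$ nodes. For given $t$ and $U$, there are $O(k^{d+1-|U|})$ sets $J$. So we obtain, in polynomial time, $O(k^{d+1})$ formulas with $O(k^{d+1})$ terms in total, and each term takes $O(\log k)$ bits.

We output these formulas together with $\ell$, $|\Sigma|$, and $K$. The input is a Yes-instance if and only if, for some $t$, a proper assignment satisfies all formulas $\phi_{t,J,U}$.
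\end{proof}

\section{Linear-time algorithm for the local radius}

The algorithm of Koana et al.~\cite{KFN} for \Loc{} compares every candidate row with all other rows. We cannot simply discard rows as in Theorem~\ref{thm:kernel}, since a row that is redundant as a constraint may be the only one that can be completed to a center. Algorithm~\ref{alg:local} therefore keeps all candidates and lets them share one run of row generation. It uses no algebra; Theorem~\ref{thm:chain} enters only in the analysis.

\begin{algorithm}[t]
\caption{Row generation for \Loc}
\label{alg:local}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ and a bound $d$.
\Statex \textbf{Task:} Decide whether some row of $\bS$ can be completed to a center.
\State $B\gets\emptyset$
\For{$i=1,\dots,n$}
  \While{$\bS[i]$ has a completion $v$ that satisfies all rows in $B$}\label{line:test}
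    \If{$v$ satisfies all rows of $\bS$} \Return \textbf{Yes}\label{line:check}
    \EndIf
    \State Add to $B$ a row that $v$ violates.
  \EndWhile
\EndFor
\State \Return \textbf{No}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
\Loc{} can be solved in $O\bigl(Mn(\ell+k(d+1)^k)\bigr)$ time, where $M=\min\{n,N(d,k)\}$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:local} answers Yes only after verifying a solution. It abandons a candidate only if no completion of it satisfies the rows in $B$, and then no completion is a center. So its answer is correct.

The rows added to $B$ during the entire run form a chain. Hence $|B|\le M$ by Theorem~\ref{thm:chain}. Line~\ref{line:check} is therefore executed at most $M+1$ times, each time at cost $O(n\ell)$.

The condition in Line~\ref{line:test} is evaluated at most $n+M\le2n$ times. To evaluate it, we restrict the rows in $B$ to the at most $k$ columns $P_*(\bS[i])$ and give row $i'$ the bound $d-\delta(\bS[i],\bS[i'])$. This takes $O(M\ell)$ time. If some bound is negative, then the condition fails. Otherwise, (F1) decides it and finds $v$ in $O((d+1)^kMk)$ further time.
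\end{proof}

For $k=0$, \Loc{} is the discrete \textsc{Closest String} problem, which Abboud et al.~\cite{AFGKS} solved in $O(2^\ell n)$ time over arbitrary alphabets. Theorem~\ref{thm:local} gives $O(2^dn\ell)$ time, with the radius in place of the length in the exponent.

\section{Conclusion}

We determined exactly how many rows can successively restrict the center of an incomplete matrix. The same number approximates the Helly number for $d\ge2$ and governs our kernel and our algorithm for the local radius. The following questions remain open.
\begin{itemize}
\item We have not determined $h(d,k)$ exactly for $d\ge2$ and $k\ge1$. For binary matrices with $m=d+k+1$ columns, $k$ missing entries per row, and radius $d$, Meshulam's theorem~\cite{Mes,Ell} bounds the number of rows of a minimal No-instance by $2^m\binom mk/\sum_{i\le k}\binom mi$. This is smaller than $N(d,k)$ by a factor of order $\sqrt d$ when $k=d$. Does this bound hold for any number of columns?
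\item Does \Loc{} with fixed radius $d$ also have a compression to $k^{d+1+o(1)}$ bits?
\item What is the optimal number of rows in Corollary~\ref{cor:outliers} for two or more centers?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AK} H.~Abbasizanjani and O.~Kullmann. Classification of minimally unsatisfiable 2-CNFs. arXiv preprint, 2020.

\bibitem{AFGKS} A.~Abboud, N.~Fischer, E.~Goldenberg, Karthik C.~S., and R.~Safier. Can you solve Closest String faster than exhaustive search? In \emph{Proc.\ ESA}, 2023. arXiv:2305.16878.

\bibitem{AJS} N.~Alon, Z.~Jin, and B.~Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

\bibitem{BDH} C.~Brand, H.~Dell, and T.~Husfeldt. Extensor-coding. In \emph{Proc.\ STOC}, 2018.

\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J.~ACM} 61(4), 2014.

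\bibitem{EGKOS} E.~Eiben, R.~Ganian, I.~Kanj, S.~Ordyniak, and S.~Szeider. The parameterized complexity of clustering incomplete data. arXiv:1911.01465, 2019.

\bibitem{Ell} D.~Ellis. Irredundant families of subcubes. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.} 150, 2011.

\bibitem{EIS} S.~Even, A.~Itai, and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM J.~Comput.} 5(4), 1976.

\bibitem{Fur} Z.~F\"uredi. Geometrical solution of an intersection problem for two hypergraphs. \emph{European J.~Combin.} 5, 1984.

\bibitem{GZ} Gao and Zhao. Preprint on the skew Hamming set-pair problem. The result is quoted here from S.~Selvaraja, Collapsibility of Vietoris--Rips complexes of hypercube graphs in codimension two, arXiv:2611.20820, 2026, where the preprint is reference~16.

\bibitem{GHIS} M.~G\"o\"os, N.~Harms, V.~Imbach, and D.~Sokolov. Sign-rank of $k$-Hamming Distance is constant. arXiv:2506.12022, 2025.

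\bibitem{HR} D.~Hermelin and L.~Rozenberg. Parameterized complexity analysis for the Closest String with Wildcards problem. \emph{Theoret.\ Comput.\ Sci.} 600, 2015.

\bibitem{JP} B.~M.~P. Jansen and A.~Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. arXiv:1606.03233, 2016.

\bibitem{KFN} T.~Koana, V.~Froese, and R.~Niedermeier. Parameterized algorithms for matrix completion with radius constraints. In \emph{Proc.\ CPM}, 2020. arXiv:2002.00645.

\bibitem{Kou} I.~Koutis. Faster algebraic algorithms for path and packing problems. In \emph{Proc.\ ICALP}, 2008.

\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om. Representative sets and irrelevant vertices: New tools for kernelization. \emph{J.~ACM} 67(3), 2020.

\bibitem{Lee} C.~Lee. On the size of minimal unsatisfiable formulas. \emph{Electron.\ J.~Combin.} 16, 2009.

\bibitem{Lov} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.

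\bibitem{Mes} R.~Meshulam. On families of faces in discrete cubes. \emph{Graphs Combin.} 8, 1992.

\end{thebibliography}

\end{document}
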